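\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\T}{\mathcal{T}_\gamma}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Col}{\mathcal{C}}

\title{On the Convergence of Provisional Acceleration\\ for the Proximal Gradient algorithm: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Bareilles and Iutzeler for the proximal gradient method with provisional acceleration. The rate is $\mathcal O(1/n)$ in general, and it becomes $\mathcal O(1/n^2)$, with finite-time identification, for a unique qualified minimizer. Our energy measures the distance to the whole solution set, so the error bound controls directly the cost of dropping the inertia. The proof uses no Kurdyka--{\L}ojasiewicz inequality and no subgradient estimate, and it treats both tests of the method at once. It also shows that the fast rate needs neither uniqueness nor qualification when the exponent of the error bound is less than $4$.

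\medskip\noindent\textbf{Keywords} Proximal Gradient $\cdot$ Inertia $\cdot$ Identification $\cdot$ Error Bounds
\end{abstract}

\section{Introduction}

This note is about the convex composite problem
\begin{equation}\label{eq:pb}
\min_{x\in\RR^m} F(x):=f(x)+g(x),
\end{equation}
in which $f$ is smooth and $g$ is a nonsmooth term that favors structured solutions, such as sparse vectors. Under a qualifying condition, convergent proximal methods acquire the structure of the solution after finitely many steps. This is known as \emph{identification} \cite{HL,LFP,IM}.

Inertia improves the rate of the proximal gradient method from $\mathcal O(1/n)$ to $\mathcal O(1/n^2)$ \cite{Nes,BT}, but it can push the iterates off a structure they have just found. Bareilles and Iutzeler \cite{BI} therefore proposed to drop the inertial term whenever one of two structural tests detects this risk. Their method is related to restart schemes \cite{OC,FQ}, and most closely to that of Giselsson and Boyd \cite{GB}, which also discards the momentum without resetting the inertial sequence. The main result of \cite[Sec.~3.2]{BI}, stated there once for each test, is that the method always has the rate $\mathcal O(1/n)$ under an error bound, and keeps the accelerated rate on qualified problems.

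The proof in \cite{BI}, the only one we know, fixes a minimizer $x^\star$. It combines two descent inequalities into an accelerated one, specializes the latter to each kind of step, and sums. This leaves an error $\|x_k-x^\star\|^2$ for each non-accelerated step. To bound these errors, it appeals to a subgradient estimate and to the equivalence between error bounds and Kurdyka--{\L}ojasiewicz inequalities \cite{BNPS}. These tools concern the distance to the solution set, so a further argument is needed when that set is unbounded.

Our proof does not fix a minimizer. One application of the descent inequality gives an estimate valid for all minimizers, and we minimize it over them \emph{at each iteration}. The cost of a non-accelerated step is then $\dist(x_k,\argmin F)^2$, which is exactly what the error bound controls. The resulting energy estimate also gives the convergence of the extrapolated points, and this switches off both tests.

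The ingredients are classical. The auxiliary sequence and the comparison point in Lemma~\ref{lem:energy} are those of the usual analysis of FISTA \cite{BT,Tse,CD}. For FISTA itself, the energy we use appears in Fercoq and Qu \cite[Cor.~1]{FQ}, where the minimization is done once, at the initial point. Other energies with a moving minimizer are used in \cite{ADLR}. Lemma~\ref{lem:ident} is the identification argument of \cite{BI,IM}. Our contribution is to carry this energy through the non-accelerated steps, which removes the rest of the machinery.

Section~\ref{sec:setting} sets out the assumptions and proves two elementary facts. Section~\ref{sec:main} contains the energy estimate, the theorem and a corollary. Appendix~\ref{app:inf}, which the proof does not use, deals with starting points outside the domain of $F$.

\section{Proximal Gradient, Inertia, and Structure}\label{sec:setting}

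\subsection{The proximal gradient step}

\begin{assumption}\label{as:pb}
The function $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz. The function $g$ is proper, convex and lower semi-continuous. The set $S:=\argmin F$ is nonempty.
\end{assumption}

Throughout, we fix $\gamma\in(0,1/L]$ and write $F^\star:=\min F$, $d(x):=\dist(x,S)$, and
\[
\prox_{\gamma g}(u):=\argmin_{w}\Big\{g(w)+\tfrac1{2\gamma}\|w-u\|^2\Big\},
\qquad
\T(y):=\prox_{\gamma g}\big(y-\gamma\nabla f(y)\big).
\]
We need a single property of $\T$, which is standard \cite{BT,CD}.

\begin{lemma}[Descent inequality]
Under Assumption~\ref{as:pb}, for all $y,w\in\RR^m$,
\begin{equation}\label{eq:descent}
2\gamma F(\T(y))+\|\T(y)-w\|^2\le 2\gamma F(w)+\|y-w\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $Q(w):=f(y)+\langle\nabla f(y),w-y\rangle+g(w)+\frac1{2\gamma}\|w-y\|^2$ is $\frac1\gamma$-strongly convex and minimal at $\T(y)$, so $Q(\T(y))+\frac1{2\gamma}\|\T(y)-w\|^2\le Q(w)$. Now use $F\le Q\le F+\frac1{2\gamma}\|\cdot-y\|^2$, which follows from the smoothness and the convexity of $f$.
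\end{proof}

\subsection{Inertia}

The inertial coefficients are $\alpha_k:=(t_{k-1}-1)/t_k$ for $k\ge1$, where $(t_k)$ is as follows.

\begin{assumption}\label{as:t}
We have $t_0=1$, and there is $C>0$ such that $t_{k+1}^2-t_{k+1}\le t_k^2$ and $t_k\ge Ck$ for all $k\ge1$.
\end{assumption}

\subsection{Identification}

Structure is described by a finite collection $\Col$ of closed subsets of $\RR^m$, typically manifolds; closedness is also required in \cite[Sec.~2.4]{BI}. A minimizer $x^\star$ is \emph{qualified} if, for each $\M\in\Col$ containing $x^\star$,
\begin{equation}\label{eq:QC}\tag{QC}
\prox_{\gamma g}(u)\in\M\quad\text{for all $u$ in a neighborhood of } x^\star-\gamma\nabla f(x^\star).
\end{equation}

\begin{lemma}[Locally constant structure]\label{lem:ident}
Under Assumption~\ref{as:pb}, a qualified minimizer $x^\star$ has a neighborhood $U$ such that every point of $\T(U)$ lies in exactly the same members of $\Col$ as $x^\star$.
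\end{lemma}

\begin{proof}
Since $\Col$ is finite, we may treat one $\M\in\Col$ at a time. If $x^\star\in\M$, use \eqref{eq:QC} and the continuity of $\nabla f$. If $x^\star\notin\M$, use the closedness of $\M$ and the bound $\|\T(y)-x^\star\|\le\|y-x^\star\|$, which follows from \eqref{eq:descent} with $w=x^\star$.
\end{proof}

\section{Convergence of Provisional Acceleration}\label{sec:main}

\subsection{The generic algorithm and its energy}

Starting from $y_0=x_0$, the algorithm of \cite{BI} computes $x_{k+1}=\T(y_k)$ for $k\ge0$, where for $k\ge1$
\begin{equation}\label{eq:alg}
y_k=\begin{cases}
\hat x_k:=x_k+\alpha_k(x_k-x_{k-1}) & \text{(step $k$ is \emph{accelerated}), or}\\
x_k & \text{(step $k$ is \emph{plain}).}
\end{cases}
\end{equation}
For now, the choice between the two is arbitrary. For $k\ge1$, define
\[
e_k:=F(x_k)-F^\star,\qquad z_k:=x_{k-1}+t_{k-1}(x_k-x_{k-1}),\qquad
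E_k:=2\gamma t_{k-1}^2e_k+d(z_k)^2 .
\]
These quantities are finite, and $\hat x_k=x_k+(z_k-x_k)/t_k$. A plain step thus amounts to replacing $z_k$ by $x_k$.

\begin{lemma}[Energy estimate]\label{lem:energy}
Under Assumptions~\ref{as:pb} and~\ref{as:t}, we have $E_1\le d(x_0)^2$ and, for all $k\ge\max\{2,1/C\}$,
\[
E_{k+1}\le\begin{cases}
E_k&\text{if step $k$ is accelerated,}\\
E_k+d(x_k)^2&\text{if step $k$ is plain.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Since $z_1=x_1$, the first claim follows from \eqref{eq:descent} with $y=x_0$ and $w\in S$.

For the second, let $v=z_k$ if step $k$ is accelerated and $v=x_k$ if it is plain. The map $h(u):=(1-1/t_k)x_k+u/t_k$ divides distances by $t_k$, and it satisfies $h(v)=y_k$ and $h(z_{k+1})=x_{k+1}$. Let $s\in S$. Since $t_k\ge1$, convexity gives $F(h(s))-F^\star\le(1-1/t_k)e_k$. Hence \eqref{eq:descent} with $y=h(v)$ and $w=h(s)$, multiplied by $t_k^2$, yields
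\[
2\gamma t_k^2e_{k+1}+\|z_{k+1}-s\|^2\le2\gamma(t_k^2-t_k)e_k+\|v-s\|^2 .
\]
Taking the infimum over $s\in S$ on both sides and using $t_k^2-t_k\le t_{k-1}^2$, we obtain $E_{k+1}\le2\gamma t_{k-1}^2e_k+d(v)^2$. This implies both cases.
\end{proof}

The extra term has the form that appears in the error bound assumed in \cite{BI}.

\begin{assumption}\label{as:eb}
For some $\beta>0$ and $p\ge1$, we have $\beta\, d(x)^p\le F(x)-F^\star$ for all $x$.
\end{assumption}

\subsection{The two tests}

Fix $\zeta>0$. Both tests of \cite{BI} use the safeguard set
\[
\mathsf Z:=\big\{y:\ \|\T(y)-y\|^2\le\zeta\ \text{ and }\ F(\T(y))\le F(x_0)\big\}.
\]
Step $k$ is plain if and only if $y_{k-1}\in\mathsf Z$ and some $\M\in\Col$ satisfies
\begin{align*}
\text{Test $\mathsf T^1$:}&\qquad x_k\in\M\ \text{ and }\ x_{k-1}\notin\M;\\
\text{Test $\mathsf T^2$:}&\qquad \T(x_k)\in\M\ \text{ and }\ \T(\hat x_k)\notin\M .
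\end{align*}
The value $F(x_0)$ serves as a bound in this definition, so we take it to be finite. Appendix~\ref{app:inf} removes this convention when $p>1$ or when $(t_k)$ is nondecreasing, and shows that the theorem is false if it is dropped altogether.

\begin{theorem}[Bareilles and Iutzeler]\label{th:main}
Let Assumptions~\ref{as:pb}, \ref{as:t} and~\ref{as:eb} hold, let $\gamma\in(0,1/L]$, and run \eqref{eq:alg} with test $\mathsf T^1$ or $\mathsf T^2$. There is $R>0$ such that, for all $x^\star\in S$ and $n\ge0$,
\[
F(x_{n+1})-F^\star\le\frac{\|x_0-x^\star\|^2+nR}{2\gamma t_n^2}=\mathcal O\Big(\frac1n\Big).
\]
Suppose in addition that $S=\{x^\star\}$ and that $x^\star$ is qualified. Then $x_k\to x^\star$, the iterate $x_k$ lies in exactly the same members of $\Col$ as $x^\star$ for all large $k$, and there is a finite $K>0$ such that, for all $n\ge0$,
\[
F(x_{n+1})-F^\star\le\frac{\|x_0-x^\star\|^2+KR}{2\gamma t_n^2}=\mathcal O\Big(\frac1{n^2}\Big).
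\]
\end{theorem}

\begin{proof}
At a plain step we have $F(x_k)\le F(x_0)$, so the error bound gives
\begin{equation}\label{eq:rho}
d(x_k)^2\le\rho:=\big((F(x_0)-F^\star)/\beta\big)^{2/p}.
\end{equation}
By Lemma~\ref{lem:energy}, $E_{k+1}-E_k\le\rho$ for all but finitely many $k$, so all these increments are bounded above by some $R>0$. Let $K_n\le n$ be the number of $k\in\{1,\dots,n\}$ with $E_{k+1}>E_k$. Then
\begin{equation}\label{eq:key}
2\gamma t_n^2e_{n+1}+d(z_{n+1})^2=E_{n+1}\le d(x_0)^2+K_nR ,
\end{equation}
and the first claim follows, since $d(x_0)\le\|x_0-x^\star\|$ and $t_n\ge Cn$.

Now let $S=\{x^\star\}$ with $x^\star$ qualified. As $e_k\to0$, the error bound gives $x_k\to x^\star$. By \eqref{eq:key}, $\|z_k-x^\star\|=\mathcal O(\sqrt k)$, so $\hat x_k=x_k+(z_k-x_k)/t_k\to x^\star$, and hence $y_k\to x^\star$. For large $k$, the four points examined by the tests,
\[
x_k=\T(y_{k-1}),\qquad x_{k-1}=\T(y_{k-2}),\qquad \T(x_k),\qquad \T(\hat x_k),
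\]
therefore belong to $\T(U)$, with $U$ as in Lemma~\ref{lem:ident}. They all lie in the same members of $\Col$ as $x^\star$. This proves identification, and shows that either test accelerates every late step. By Lemma~\ref{lem:energy}, $(K_n)$ is then bounded by some $K>0$, and \eqref{eq:key} gives the last claim.
\end{proof}

\begin{remark}[Explicit constants]
The usual inertial sequences satisfy $t_k\ge1$ and $t_k^2-t_k\le t_{k-1}^2$ for all $k\ge1$. The proof of Lemma~\ref{lem:energy} is then valid for all $k\ge1$. In \eqref{eq:key}, one can take $R=\rho$, and $K_n$ is at most the number of plain steps up to time $n$.
\end{remark}

\begin{remark}[Fixed-rank manifolds]
In Lemma~\ref{lem:ident}, a set $\M\not\ni x^\star$ need not be closed if it is disjoint from a member of $\Col$ containing $x^\star$, because \eqref{eq:QC} already keeps $\T(y)$ out of $\M$ for $y$ near $x^\star$. The theorem thus also covers the partition of a matrix space by rank.
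\end{remark}

\subsection{Accelerated rate without qualification}

Feeding the energy back into the error bound gives a fast rate that does not depend on identification. In particular, it holds under quadratic growth.

\begin{corollary}
Let Assumptions~\ref{as:pb}, \ref{as:t} and~\ref{as:eb} hold with $p<4$. Run \eqref{eq:alg} with any rule such that $F(x_k)\le F(x_0)<\infty$ at plain steps. Then $F(x_n)-F^\star=\mathcal O(1/n^2)$.
\end{corollary}

\begin{proof}
Let $r=\max\{p,2\}$ and $q=2/r\in(1/2,1]$. At plain steps, $d(x_k)$ is bounded by \eqref{eq:rho}, so $d(x_k)^r=\mathcal O(d(x_k)^p)=\mathcal O(e_k)=\mathcal O(E_k/k^2)$. Since $E_k^q\le1+E_k$, Lemma~\ref{lem:energy} gives a constant $c$ such that
\[
1+E_{k+1}\le(1+c\,k^{-2q})(1+E_k)\qquad\text{for all large }k .
\]
As $2q>1$, the product of these factors converges, so $(E_k)$ is bounded.
\end{proof}

\section{Conclusion}

The convergence of provisional acceleration rests on two facts. A plain step raises the energy by at most $\dist(x_k,S)^2$, and near a qualified minimizer all proximal gradient outputs have the same structure. The argument applies unchanged to any test that keeps the safeguard and drops the inertia only when it sees a structural difference among the four points above.

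\appendix
\section{About Infeasible Starting Points}\label{app:inf}

The finiteness of $F(x_0)$ enters the proof only through \eqref{eq:rho}. It can usually be dispensed with.

\begin{lemma}
Theorem~\ref{th:main} remains true when $F(x_0)=+\infty$, provided that $p>1$ or that $\alpha_k\le1$ for all large $k$. The latter holds if $(t_k)$ is nondecreasing.
\end{lemma}

\begin{proof}
It suffices to bound $d(x_k)$ at plain steps. There $\|x_k-y_{k-1}\|^2\le\zeta$, so \eqref{eq:descent}, with $y=y_{k-1}$ and $w$ the projection of $x_k$ onto $S$, gives
\[
2\gamma\beta\,d(x_k)^p\le2\gamma e_k\le2\sqrt\zeta\,d(x_k)+\zeta .
\]
This bounds $d(x_k)$ if $p>1$. In the other case, $0\le\alpha_k\le1$ for large $k$. Then \eqref{eq:descent} with $y=y_k$ and $w=x_k$ shows that $2\gamma e_k+\|x_k-x_{k-1}\|^2$ is eventually nonincreasing. Thus $e_k$ is bounded, and so is $d(x_k)$.
\end{proof}

In the remaining case the statement can fail, for both tests.

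\begin{example}
On $\RR^2$, let $f=0$, and let $g(a,b)=|a|$ if $b=0$ and $+\infty$ otherwise. Take $\gamma=\beta=p=1$, $\zeta=2$ and $x_0=(a_0,1)$. Then every $y_k$ lies in $\mathsf Z$. For $k\ge1$ the iterates lie on the first axis, which we identify with $\RR$, and there $\T$ is soft-thresholding at level $1$. We first prescribe the steps, and then choose $\Col$ so that the tests produce them. At a plain step we set $t_k=t_{k-1}+\frac12$. At an accelerated step we choose $\alpha_k\ge1$ and set $t_k=(t_{k-1}-1)/\alpha_k$.

Let $h_j=\frac12j(j+1)-\frac72$, $H_j=\frac32j(3j-1)+\frac12$ and $j_0=256$. Take $a_0=h_{j_0}+j_0^2+1$, so that $j_0^2$ plain steps lead from $x_1$ to $h_{j_0}$. Then, for $j=j_0,2j_0,4j_0,\dots$, run the following cycle, which starts at distance $h_j$ from the origin.
\begin{enumerate}
\item Accelerate with coefficients $\frac32,\frac65,1,\dots,1$. The steps have lengths $\frac52,4,5,\dots,j$ and end at the origin.
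\item Accelerate with coefficients $3,1,\dots,1,\frac54$. The steps have lengths $3j-1,3j-2,\dots,2,\frac32$ and end at distance $H_j$ on the other side.
\item Take $H_j-h_{2j}=\frac52j(j-1)+4$ plain steps, which end at distance $h_{2j}$.
\end{enumerate}
A cycle has fewer than $4j$ accelerated steps, whose coefficients have product $27/4$, and its plain steps increase $t_k$ by at least $j^2$. By induction, $t_k\ge j^2/4$ when cycle $j$ starts, and $t_k\ge j^2/28-4j\ge j^2/56$ throughout it. Since $k=\mathcal O(j^2)$ during cycle $j$, we have $t_k\ge Ck$ for some $C>0$. Both update rules satisfy $t_k^2-t_k\le t_{k-1}^2$, so Assumption~\ref{as:t} holds.

Let $A\subset\frac12+\ZZ$ be the set of points from which a plain step starts. Accelerated steps start from integers or from points $\pm h_j$. None of these is in $A$, because $h_{j_0}+j_0^2<h_{2j_0}$ and $H_j<h_{4j}$. Test $\mathsf T^1$ therefore produces the prescribed steps with $\Col=\{A\cap(\frac12+2\ZZ),\,A\cap(-\frac12+2\ZZ)\}$. Test $\mathsf T^2$ produces them with $\Col=\{\T(A)\}$. Indeed, at a plain step $k\ge2$ the distance $|\hat x_k-x_k|$ lies in $(0,1)\cup(1,\frac32)$, so $\T(\hat x_k)\notin\T(A)$; at $k=1$ the two choices coincide. All these sets are closed zero-dimensional manifolds that avoid the unique minimizer $0$, which is thus qualified. Yet $F(x_k)$ takes the unbounded values $H_j$.
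\end{example}

\end{document}
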